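# Exact Limits of Frequency-Dependent Switching Control: Two Bands Versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-dependent switching control seeks one controller that attenuates a disturbance in whichever frequency band dominates it. We determine which in-band gains arbitrary causal controllers can attain. The plant is linear and satisfies the standard regularity assumptions, the controller has causal access to the disturbance, and the bands partition the frequency axis. The in-band gain is the worst-case $L_2$ gain as the in-band share of the disturbance energy tends to one.

For two bands, we characterize the attainable gains exactly and realize them by switching among finitely many linear controllers. The advantage over linear time-invariant control is at most $\sqrt2$, and this factor is sharp. For three or more bands, controllers designed for the separate bands can be merged with arbitrarily small loss in every in-band gain and in their common overall gain bound. For a first-order unstable plant, switching lowers the Poisson waterbed bound by exactly half a binary entropy with two bands, and removes it with three.

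## I. Introduction

Since the work of Zames [2], disturbance attenuation has commonly been measured by a worst-case $L_2$ gain. If the disturbance is concentrated in a known band, the generalized Kalman–Yakubovich–Popov (gKYP) lemma [3] allows the design to focus on that band. For linear time-invariant (LTI) controllers, the improvement is generally paid for at other frequencies. This is the waterbed effect [4], [5].

Zhang, Heiland, Benner and Du [1] proposed frequency-dependent switching control (FDSC) to ease this conflict. One controller is designed for each band, and a supervisor selects among them online. The aim is to inherit the in-band gain when the dominance degree of the disturbance is close to one, while keeping a tolerable gain otherwise. Their conditions are sufficient ones, and their bounds contain trajectory-dependent switching residues. This raises the question of whether any causal mechanism can inherit all the in-band gains at once.

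Earlier results do not decide this question. For a single weighted $H_\infty$ objective, nonlinear time-varying controllers offer no advantage [6]. Shamma [7] showed that, for nonminimum-phase nonlinear systems, a frequency-weighted sensitivity cannot be made arbitrarily small while the overall sensitivity stays bounded. Supervisory control can reject sinusoids with frequencies in a finite set [8]. Low-pass and high-pass signals are each causally predictable [9]. Closest in method is Kjellqvist [10], who bounds the minimax error of multiple-model estimation at a single time through pairs of models and convex weights on the models. Comparing two hypotheses with a common past, as we do for the lower bound, is the same idea. Our main task is to attain that bound for a cost integrated over all time.

In this paper, we answer the question for full-information control of regular linear plants, with bands that partition the frequency axis.

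- **Two bands.** The classical LTI criterion compares a Hankel operator with the Euclidean sum of two band norms. We prove that the criterion for all causal controllers is obtained by replacing the Euclidean sum with the ordinary sum. Hence switching gains at most 3 dB. On the other hand, it strictly improves both gains of every LTI controller whose two gains exceed the noncausal optima.
- **Three or more bands.** The bands decouple. Their specifications can be met together, under a prescribed overall gain, whenever each can be met separately under that gain.

Section II gives the definitions, the LTI criterion and the problems. Section III contains the two main theorems. Section IV works out an example in closed form, and Section V concludes.

*Notations:* $L_2$ is the space of real square-integrable vector signals on $\mathbb R$, and $L_2^+$ consists of those vanishing for $t<0$. The projection $P_t$ keeps the part of a signal before time $t$. For a matrix weight $\Theta(\omega)\ge0$ we write $\|f\|_\Theta^2=\frac1{2\pi}\int\hat f^*\Theta\hat f\,d\omega$. All functions of frequency are conjugate symmetric, and transfer functions act on $L_2$ through their values at $s=\jmath\omega$. The stable proper real rational matrices form $RH_\infty$. The entire frequency range $\Omega_e=\mathbb R\cup\{\infty\}$ is viewed as a circle with the chordal distance.

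## II. Preliminaries and Problem Statements

### A. Frequency-dominated signals and in-band gains

Consider the plant of [1],

$$\dot x=Ax+B_1d+B_2u,\qquad z=Cx+D_1d+D_2u,\qquad x(0)=0. \tag{1}$$

The following assumption holds throughout.

**Assumption 1.** The pair $(A,B_2)$ is stabilizable, $D_2$ has full column rank, and $\begin{bmatrix}A-\jmath\omega I&B_2\\ C&D_2\end{bmatrix}$ has full column rank for every real $\omega$.

A *controller* is any map $d\mapsto u$ on $L_2^+$ that gives $x,u\in L_2^+$ and is causal, meaning that $P_td$ determines $P_tu$. This includes the FDSC law of [1] whenever its loop is well posed and has square-integrable responses. A controller is *LTI* if the map $d\mapsto(x,u)$ belongs to $RH_\infty$.

A *band* is a nonempty finite union of sets $\{\varpi_1\le|\omega|\le\varpi_2\}$ with $0\le\varpi_1<\varpi_2\le\infty$. We fix $m\ge2$ bands $\Omega_1,\dots,\Omega_m$ that cover $\Omega_e$ and overlap only in finitely many points, called *edges*. Let $\Pi_i$ be the ideal filter of $\Omega_i$. As in [1], the *dominance degree* of $d\ne0$ is

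$$\alpha_i(d)=\|\Pi_id\|^2/\|d\|^2 .$$

**Definition 1.** The *in-band gains* and the *overall gain* of a controller are

$$g_i=\lim_{a\uparrow1}\ \sup_{\alpha_i(d)\ge a}\frac{\|z\|}{\|d\|}\quad(1\le i\le m),\qquad g_0=\sup\frac{\|z\|}{\|d\|},$$

where $d$ ranges over the nonzero signals in $L_2^+$. A controller *attains* $\gamma=(\gamma_1,\dots,\gamma_m)$ if $g_i<\gamma_i$ for $1\le i\le m$.

For $f\in L_2$, define $f^{[T]}\in L_2^+$ by $f^{[T]}(t)=f(t-T)$ for $t\ge0$. It differs from a shift of $f$ by a signal of norm $\|P_{-T}f\|$. Therefore

$$\|f^{[T]}\|_\Theta\to\|f\|_\Theta\quad(T\to\infty)\qquad\text{for every bounded weight }\Theta. \tag{2}$$

In particular, $\alpha_i(f^{[T]})\to1$ if $f=\Pi_if\neq0$. For an LTI closed loop $G$, it follows that $g_i=\max_{\Omega_i}\sigma_{\max}(G(\jmath\omega))$, which is the usual gKYP index.

We use three classical facts.

- **(F1)** A signal in $L_2$ that vanishes on a half-line, and whose spectrum vanishes on an interval, is zero [11, Ch. 17 and 19].
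- **(F2)** A continuous function on a closed symmetric set $\Omega\subsetneq\Omega_e$ is a uniform limit on $\Omega$ of functions in $RH_\infty$. This is Mergelyan's theorem [11, Ch. 20] after a Cayley transform.
- **(F3)** A rational weight that is bounded and positive definite on $\Omega_e$ equals $W^*W$ with $W,W^{-1}\in RH_\infty$. If $Y$ is rational and bounded on $\Omega_e$, then $\inf_{Q\in RH_\infty}\|Y-Q\|_\infty$ is the norm of $P_0Y$ on $L_2^+$ (Nehari's theorem). See [12].

### B. Revisit of LTI controller design

We first recall the standard reduction to a prediction problem.

**Lemma 1.** There are a strictly proper antistable rational matrix $R$ and a bounded rational weight $N\ge0$ with the following property. Controllers correspond bijectively to causal maps $d\mapsto v$ from $L_2^+$ to $L_2^+$, and

$$\|z\|^2=\|v-Rd\|^2+\|d\|_N^2. \tag{3}$$

LTI controllers correspond to $v=Ld$ with $L\in RH_\infty$.

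*Proof.* The linear-quadratic Riccati equation has a stabilizing solution $X=X^T$ [12, Ch. 13]. Thus there is $K_0$ such that $A_0=A+B_2K_0$ is Hurwitz and, with $C_0=C+D_2K_0$,

$$A_0^TX+XA_0+C_0^TC_0=0,\qquad B_2^TX+D_2^TC_0=0 .$$

Put $V=(D_2^TD_2)^{1/2}$, $\Phi=(sI-A_0)^{-1}$ and $w=V(u-K_0x)$. Then $z=G_0d+Uw$, where

$$G_0=C_0\Phi B_1+D_1,\qquad U=(C_0\Phi B_2+D_2)V^{-1}.$$

On the imaginary axis, $\Phi^*C_0^TC_0\Phi=\Phi^*X+X\Phi$. This gives $U^*U=I$ and $U^*G_0=V^{-1}D_2^TD_1-R$, with

$$R(s)=V^{-1}B_2^T(sI+A_0^T)^{-1}(XB_1+C_0^TD_1).$$

Hence (3) holds for $v=w+V^{-1}D_2^TD_1d$ and $N=G_0^*(I-UU^*)G_0$. Since $A_0$ is Hurwitz, every causal $v\in L_2^+$ yields causal $x,u\in L_2^+$, and conversely. ∎

From now on we identify a controller with its map $d\mapsto v$. We have $(Rd)(t)=\int_0^\infty\mathcal R(s)d(t+s)\,ds$ with an exponentially decaying kernel $\mathcal R$. Since $R$ is rational, the Hankel operator

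$$\Gamma f=P_0Rf,\qquad f\in L_2^+,$$

has finite rank. By (2) and (3), every controller satisfies

$$g_i\ge\underline\gamma_i:=\max_{\Omega_i}\|N(\omega)\|^{1/2}.$$

This is the gain of the optimal noncausal law $v=Rd$.

Suppose $\gamma_i>\underline\gamma_i$ for all $i$. Put $\Lambda_i=\gamma_i^2I-N$, and choose $c>0$ with $\Lambda_i\ge2cI$ on $\Omega_i$ for all $i$. Define

$$\rho_i(f)^2=\frac1{2\pi}\int_{\Omega_i}\hat f^*\Lambda_i\hat f\,d\omega$$

and

$$h(\gamma)=\sup_{0\ne f\in L_2^+}\frac{\|\Gamma f\|}{\big(\sum_i\rho_i(f)^2\big)^{1/2}},\qquad \kappa(\gamma)=\sup_{0\ne f\in L_2^+}\frac{\|\Gamma f\|}{\sum_i\rho_i(f)}. \tag{4}$$

If $\underline\gamma_i<\beta_i<\gamma_i$, then $\beta_i^2I-N\le(\beta_i/\gamma_i)^2\Lambda_i$. Therefore

$$h(\gamma)\le h(\beta)\max_i\frac{\beta_i}{\gamma_i},\qquad \kappa(\gamma)\le\kappa(\beta)\max_i\frac{\beta_i}{\gamma_i}. \tag{5}$$

The next statement is Nehari's theorem for a weight with jumps.

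**Proposition 1.** An LTI controller attaining $\gamma$ exists if and only if $\gamma_i>\underline\gamma_i$ for all $i$ and $h(\gamma)<1$.

*Proof.* Let $v=Ld$ have $g_i\le\beta_i$, where $\beta_i>\underline\gamma_i$. By (3), $(L-R)^*(L-R)\le\beta_i^2I-N$ on $\Omega_i$. Since $\Gamma f=P_0(R-L)f$ on $L_2^+$, we get $h(\beta)\le1$. Necessity now follows from (5).

For sufficiency, choose rational weights $\Theta_k$ with $cI\le\Theta_k\le\Lambda_i$ on $\Omega_i$, converging uniformly to $\Lambda_i$ on compact edge-free subsets of $\Omega_i$. To obtain them, interpolate continuously to $2cI$ in shrinking neighborhoods of the edges, subtract $\frac c{2k}I$, and approximate rationally within $\frac c{2k}$.

Let $f_k\in L_2^+$ satisfy $\|f_k\|_{\Theta_k}=1$. This sequence is bounded, and every weak limit point $f$ satisfies $\sum_i\rho_i(f)^2\le1$. Since $\Gamma$ has finite rank, $\limsup\|\Gamma f_k\|\le h(\gamma)$.

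Write $\Theta_k=W_k^*W_k$. For large $k$, the Hankel norm of $RW_k^{-1}$ is thus less than one. By (F3), there are $L\in RH_\infty$ and $b<1$ with $(L-R)^*(L-R)\le b\Lambda_i$ on each $\Omega_i$. By (3), $L$ attains $\gamma$. ∎

### C. Problem statement

- **(P.1)** Which vectors $\gamma$ are attained by some causal controller?
- **(P.2)** Suppose that each band has its own controller with $g_i<\gamma_i$ and $g_0<\gamma_0$. Does a single controller satisfy all these inequalities?

The number $\gamma_0$ plays the role of the tolerance in [1]. By causality, it bounds the gain on every time window $[0,T)$.

## III. Limits of Frequency-Dependent Switching Control

### A. Frequency-selective energy functions

In this subsection, $m=2$ and $\gamma_i>\underline\gamma_i$. For an integer $k\ge1$, choose even real rational functions $\psi_i$ with

$$0\le\psi_i(\omega)-k\operatorname{dist}(\omega,\Omega_i)\le1/k,$$

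and put $\Theta_i=\Lambda_i+\psi_iI$. The dependence on $k$ is suppressed. These weights have three properties:

- $\Lambda_i\le\Theta_i\le\Lambda_i+I/k$ on $\Omega_i$;
- $\Theta_i\to\infty$ uniformly outside every neighborhood of $\Omega_i$ as $k\to\infty$;
- $\Theta_i\ge cI$ everywhere for large $k$.

For such $k$, factor $\Theta_i=W_i^*W_i$ by (F3).

**Definition 2.** The *running energies* of $d\in L_2$ are

$$r_i(t)^2=\int_{-\infty}^t|W_id|^2\,ds,\qquad i=1,2 .$$

We write $r=r_1+r_2$.

The functions $r_i$ are continuous and nondecreasing, and $r_i(\infty)=\|d\|_{\Theta_i}$. The signal $d_i^t=W_i^{-1}P_tW_id$ continues the past of $d$, in the sense that

$$P_td_i^t=P_td,\qquad \|d_i^t\|_{\Theta_i}=r_i(t),\qquad\|d_i^t\|\le r_i(t)/\sqrt c. \tag{6}$$

The following lemma is the key step. It bounds the disagreement between two predictors by a constant close to $\kappa(\gamma)$, on time intervals of arbitrary length.

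**Lemma 2.** Let $q>1$ and $\kappa_1>\kappa:=\kappa(\gamma)$. For every sufficiently small $\eta>0$, there are $L_1,L_2\in RH_\infty$ such that the following hold for all sufficiently large $k$ and all square-integrable $d$.

1. $\|(L_i-R)d\|\le\eta\|d\|_{\Theta_i}$ for $i=1,2$.
2. If $s<t$ and $0<r(t)\le q\,r(s)$, then $\delta=(L_1-L_2)d$ satisfies

$$\int_s^t\frac{|\delta|^2}{r^2}\le\kappa_1^2 .$$

*Proof.* Put $\ell(T)=c^{-1/2}\int_T^\infty\|\mathcal R(s)\|\,ds$. Fix $T>0$ so large, and then $\eta$ so small, that

$$q^2\big(\ell(T)+\eta\big)^2+(\kappa+2q\eta)^2\le\kappa_1^2. \tag{7}$$

**Proof of statement 1.** By (F2), choose $L_i$ with $\|L_i-R\|<\eta\sqrt c$ on $\Omega_i$. This inequality persists on a neighborhood of $\Omega_i$, and outside that neighborhood $\Theta_i\to\infty$. Hence $(L_i-R)^*(L_i-R)\le\eta^2\Theta_i$ everywhere for large $k$.

**Proof of statement 2.** The signal $f^t=d_1^t-d_2^t$ vanishes before $t$. By causality, $P_t\delta=P_t(L_1d_1^t-L_2d_2^t)$. Statement 1 and (6) give

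$$\|P_t(\delta-Rf^t)\|\le\eta\,r(t). \tag{8}$$

Young's inequality and (6) give $\|P_{t-T}Rf^t\|\le\ell(T)r(t)$. Thus

$$\|P_{t-T}\delta\|\le\big(\ell(T)+\eta\big)r(t). \tag{9}$$

We claim that for all large $k$, uniformly in $d$ and $t$,

$$\|P_tRf^t\|\le\kappa\,r(t-T)+\eta\,r(t). \tag{10}$$

Note that the main term is evaluated at the earlier time $t-T$.

Suppose that (10) fails along a sequence $k\to\infty$. Shift and scale the counterexamples so that $t=0$ and $r(0)=1$. By (6), we may pass to a subsequence along which

$$d_i^0\rightharpoonup p_i,\qquad d_i^{-T}\rightharpoonup p_i',\qquad r_i(-T)\to s_i .$$

Both sequences of signals have $\Theta_i$-norm at most one. Their energy outside any neighborhood of $\Omega_i$ therefore tends to zero, so $p_i$ and $p_i'$ have spectrum in $\Omega_i$. They also agree before time $-T$. By (F1), $p_i=p_i'$.

Since $\rho_i(d_i^{-T})\le r_i(-T)$, weak lower semicontinuity gives $\rho_i(p_i)\le s_i$. The weak limit $f=p_1-p_2$ of the signals $f^0$ belongs to $L_2^+$, with $\Pi_1f=p_1$ and $\Pi_2f=-p_2$. Since $\Gamma$ has finite rank,

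$$\lim\|\Gamma f^0\|=\|\Gamma f\|\le\kappa\big(\rho_1(p_1)+\rho_2(p_2)\big)\le\kappa(s_1+s_2).$$

The failure of (10) makes this limit at least $\kappa(s_1+s_2)+\eta$. This contradiction proves (10).

Now put $s'=\max(s,t-T)$. If $s'>s$, then (9) gives

$$\int_s^{s'}\frac{|\delta|^2}{r^2}\le\frac{\|P_{t-T}\delta\|^2}{r(s)^2}\le q^2\big(\ell(T)+\eta\big)^2 .$$

We have $r(s')\ge r(t-T)$ and $r(s')\ge r(t)/q$. So (8) and (10) give

$$\int_{s'}^t\frac{|\delta|^2}{r^2}\le\frac{\|P_t\delta\|^2}{r(s')^2}\le(\kappa+2q\eta)^2 .$$

Adding these bounds and using (7) completes the proof. ∎

### B. Switching logic and attainable gains for two bands

For $0<\tau<1/2$, define the staircase function

$$\phi(y)=\tau\lfloor y/\tau\rfloor\quad(0\le y\le\tfrac12),\qquad \phi(y)=1-\phi(1-y)\quad(\tfrac12<y\le1).$$

It equals $0$ for $y<\tau$ and $1$ for $y>1-\tau$. With $b=1+2\tau$, it satisfies

$$\phi(y)\le by,\qquad 1-\phi(y)\le b(1-y). \tag{11}$$

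The switching controller is

$$v=(1-\sigma)L_1d+\sigma L_2d,\qquad \sigma(t)=\phi\!\left(\frac{r_1(t)}{r_1(t)+r_2(t)}\right). \tag{12}$$

We set $\sigma=0$ while $r=0$; up to that time $d$ vanishes. Since $\phi$ takes finitely many values, (12) switches among finitely many LTI laws.

**Theorem 1.** Let Assumption 1 hold, and let two bands partition $\Omega_e$.

1. If a causal controller attains $\gamma$, then $\gamma_i>\underline\gamma_i$ for $i=1,2$ and $\kappa(\gamma)<1$.
2. Conversely, under these conditions a controller of the form (12) attains $\gamma$ with finite overall gain. More precisely, there are $\beta_i<\gamma_i$ and $M<\infty$ such that

$$\|z\|^2\le\beta_i^2\|\Pi_id\|^2+M^2\|d-\Pi_id\|^2\qquad(d\in L_2^+,\ i=1,2). \tag{13}$$

**Proof of statement 1.** Choose $\beta_i$ with $\underline\gamma_i\le g_i<\beta_i<\gamma_i$, and form $\rho_i$ with $\beta$ in place of $\gamma$. For $0\ne f\in L_2^+$, put

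$$d_1=\Pi_1f,\qquad d_2=-\Pi_2f .$$

Both are nonzero by (F1). They lie in different bands, but they have the same past because $d_1-d_2=f$.

The disturbances $d_1^{[T]}$ and $d_2^{[T]}$ therefore agree before time $T$, and so do the corresponding controls $v_1$ and $v_2$. The errors $e_i=v_i-Rd_i^{[T]}$ satisfy $P_T(e_2-e_1)=P_TRf^{[T]}$. Hence

$$\|\Gamma f\|\le\|e_1\|+\|e_2\| .$$

Since $\alpha_i(d_i^{[T]})\to1$, equations (2) and (3) give, for large $T$,

$$\|e_i\|^2\le\beta_i^2\|d_i^{[T]}\|^2-\|d_i^{[T]}\|_N^2\longrightarrow\rho_i(f)^2 .$$

Thus $\kappa(\beta)\le1$, and (5) gives $\kappa(\gamma)<1$.

**Proof of statement 2.** Choose the parameters in the following order:

- $\kappa_1$ with $\kappa(\gamma)<\kappa_1<1$;
- $\tau$ with $b^2\kappa_1<1$;
- $q>1$ with $1+\tau^{-2}/(q^2-1)\le b^2$;
- $\eta$, $L_1$, $L_2$ as in Lemma 2, with $\nu:=b^2\kappa_1+\eta<1$;
- $k$ large enough for Lemma 2, with $1/k<2c(1-\nu^2)$.

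Fix $d\ne0$ and $i$, and put $\bar r=r_i(\infty)=\|d\|_{\Theta_i}$. By (11) and (12), $|v-L_id|\le b\,r_i|\delta|/r$ where $r>0$. Moreover, $v-L_id$ vanishes almost everywhere outside the set where $r_i\ge\tau r>0$. That set is covered by the intervals

$$J_n=\{t:\ q^{-n-1}\bar r/\tau<r(t)\le q^{-n}\bar r/\tau\},\qquad n\ge0 .$$

Applying Lemma 2 to compact subintervals gives $\int_{J_n}|\delta|^2/r^2\le\kappa_1^2$. On $J_0$ we use $r_i\le\bar r$. On $J_n$ with $n\ge1$ we use $r_i\le r\le q^{-n}\bar r/\tau$. Therefore

$$\|v-L_id\|^2\le b^2\kappa_1^2\bar r^2\Big(1+\tau^{-2}\sum_{n\ge1}q^{-2n}\Big)\le b^4\kappa_1^2\bar r^2 .$$

Statement 1 of Lemma 2 now yields $\|v-Rd\|\le\nu\|d\|_{\Theta_i}$. By (3), $\|z\|\le\|d\|_{N+\nu^2\Theta_i}$. This weight is bounded, and on $\Omega_i$ it satisfies

$$N+\nu^2\Theta_i\le\big(\gamma_i^2-2c(1-\nu^2)+1/k\big)I<\gamma_i^2I .$$

This proves (13). ∎

**Corollary 1.** Let $m=2$.

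1. If a causal controller attains $\gamma$, then an LTI controller attains $\sqrt2\,\gamma$.
2. If an LTI controller has $g_i>\underline\gamma_i$ for both bands, then some controller (12) has strictly smaller gains in both bands.
3. Suppose $N=0$, as is the case when $D_2$ is square. Then $\gamma$ is attainable if and only if, for every $p\in(0,1)$, some LTI controller attains $(\gamma_1/\sqrt p,\ \gamma_2/\sqrt{1-p})$.

*Proof.* By (4) and (5), $h(\sqrt2\gamma)\le h(\gamma)/\sqrt2\le\kappa(\gamma)$. This proves statement 1.

The norm $\rho_1+\rho_2$ is equivalent to the $L_2$ norm, and $\Gamma$ has finite rank. So the supremum defining $\kappa$ is attained at some $f\ne0$. By (F1), both $\rho_i(f)$ are positive, and hence $\rho_1+\rho_2>(\rho_1^2+\rho_2^2)^{1/2}$ at $f$. For an LTI controller as in statement 2, the proof of Proposition 1 gives $h(g_1,g_2)\le1$. Thus $\kappa(g_1,g_2)<1$, and Theorem 1 applies.

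Finally, $(\rho_1+\rho_2)^2\le\rho_1^2/p+\rho_2^2/(1-p)$, with equality at $p=\rho_1/(\rho_1+\rho_2)$. For $N=0$, using the maximizer $f$, this gives

$$\kappa(\gamma)=\max_{0<p<1}h\big(\gamma_1/\sqrt p,\ \gamma_2/\sqrt{1-p}\big). \tag{14}$$

Statement 3 follows. ∎

**Remark 1.** The running energies resemble the excited energy functions of [1], but they are driven by $d$ and do not depend on the active mode. Thus (12) needs no assumption about sliding motion.

If $B_1$ has full column rank, the past of $(x,u)$ determines the past of $d$. The $L_i$ can be taken strictly proper, by approximating $R$ on $\Omega_i\cup\{\infty\}$ and subtracting the value at infinity. If also $D_2^TD_1=0$, then (12) is a causal state feedback without an algebraic loop. The aircraft model in [1] meets both conditions.

### C. Merging controllers for three or more bands

The obstruction in Theorem 1 comes from signals in different bands that share a past. With three or more bands, the difference of two such signals has a spectral gap, so it vanishes by (F1). The next theorem shows that no other obstruction takes its place.

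**Theorem 2.** Let Assumption 1 hold, let $m\ge3$ bands partition $\Omega_e$, and let $\gamma_0,\dots,\gamma_m$ be finite. Suppose that for each $i\in\{1,\dots,m\}$ some controller $\mathcal K_i$ has $g_i<\gamma_i$ and $g_0<\gamma_0$. Then a single controller satisfies both of the following.

1. $g_0<\gamma_0$.
2. $g_i<\gamma_i$ for all $i=1,\dots,m$.

*Proof.* Choose $\beta_0<\gamma_0$ that bounds all the overall gains, and choose $\beta_i$ with $g_i(\mathcal K_i)<\beta_i<\gamma_i$. There is $a\in(0,1)$ such that $\mathcal K_i$ has gain at most $\beta_i$ on signals with $\alpha_i\ge a$. All other signals satisfy $\|d\|^2\le\|d-\Pi_id\|^2/(1-a)$. Define

$$\Xi_0=\beta_0^2I-N,\qquad \Xi_i=\Big(\beta_i^2+\frac{\beta_0^2}{1-a}\mathbf 1_{\Omega_e\setminus\Omega_i}\Big)I-N .$$

These weights are nonnegative, because $\beta_0,\beta_i\ge\underline\gamma_i$ for every $i$. By (3),

$$\|\mathcal K_i(d)-Rd\|\le\min\big(\|d\|_{\Xi_0},\|d\|_{\Xi_i}\big). \tag{15}$$

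Put $c_0=\gamma_0+\|R\|_\infty$. Fix $\epsilon\in(0,\frac14]$ and then $\eta>0$ such that

$$\beta_0+\epsilon+\sqrt2\,mc_0\epsilon<\gamma_0,\qquad \beta_i+\epsilon+\sqrt2\,mc_0(4m\eta^2)^\epsilon<\gamma_i\quad(1\le i\le m). \tag{16}$$

*Removing the edges.* For $\zeta>0$, consider the scalar notch filter

$$S(s)=\prod_{\varpi}\frac{s^2+\varpi^2}{s^2+\zeta s+\varpi^2},$$

where $\varpi$ runs over the positive edges. It vanishes at all edges, and $|S|\le1$ on $\Omega_e$.

Write $R=C_R(sI-A_R)^{-1}B_R$ with $A_R$ antistable. The antistable part of $R(1-S)$ is $C_R(sI-A_R)^{-1}(I-S(A_R))B_R$, and $S(A_R)\to I$ as $\zeta\to0$. So we can fix $\zeta$ and $J\in RH_\infty$ with

$$\|J-R(1-S)\|_\infty\le\epsilon .$$

Let $y_l=\mathcal K_l(Sd)$ and $E(t)=\|P_tSd\|^2$. Since $S$ is scalar and $|S|\le1$, inequality (15) gives

$$\|y_l-RSd\|\le\min\big(\|d\|_{\Xi_0},\|d\|_{\Xi_l}\big). \tag{17}$$

By causality, $\|P_ty_l\|^2\le c_0^2E(t)$. In particular, $y_l$ vanishes while $E=0$. For every nonincreasing function $\chi\ge0$,

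$$\int_{\{E>0\}}\chi(E(t))\,|y_l(t)|^2dt\le c_0^2\int_0^{E(\infty)}\chi(s)\,ds. \tag{18}$$

Indeed, for the indicator of an interval starting at zero this is the preceding bound. The general case follows by integrating over the level sets of $\chi$.

*Detecting the band.* For $i<j$, the function equal to $0$ on $\Omega_i$ and to $S$ on $\Omega_j$ is continuous on $\Omega_i\cup\Omega_j$. This union is a proper subset of $\Omega_e$, because $m\ge3$. By (F2), some scalar $F_{ij}\in RH_\infty$ approximates the function within $\eta$. Put $F_{ji}=S-F_{ij}$.

For all $i\ne j$, we then have $|F_{ij}|\le\eta$ on $\Omega_i$ and $F_{ij}+F_{ji}=S$. Hence the quantities $\xi_i(t)^2=\sum_{j\ne i}\|P_tF_{ij}d\|^2$ satisfy

$$\sqrt{E(t)}\le\xi_i(t)+\xi_j(t)\quad(i\ne j),\qquad \xi_i(\infty)^2\le m\eta^2\|d\|^2+M'\|d-\Pi_id\|^2, \tag{19}$$

with $M'$ independent of $d$. Let $\sigma(t)$ be the least index minimizing $\xi_i(t)$.

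*The controller.* Define

$$v=Jd+\sum_l\lambda_ly_l,\qquad \lambda_l(t)=\frac1{E(t)^\epsilon}\int_0^t\mathbf 1_{\{\sigma(s)=l\}}\;d\big(E(s)^\epsilon\big), \tag{20}$$

with $\lambda_l=1/m$ while $E=0$. This law is causal, and $\lambda(t)$ is a probability vector. For every constant probability vector $p$,

$$\|v-Rd\|\le\sum_lp_l\|y_l-RSd\|+\epsilon\|d\|+\sum_l\|(\lambda_l-p_l)y_l\| . \tag{21}$$

Let $d\neq0$, so that $0<E(\infty)\le\|d\|^2$.

**Proof of statement 1.** Take $p=\lambda(\infty)$. By (20), $p$ is a convex combination of $\lambda(t)$, with coefficient $(E(t)/E(\infty))^\epsilon$, and another probability vector. Thus

$$|\lambda_l(t)-p_l|\le1-\Big(\frac{E(t)}{E(\infty)}\Big)^\epsilon\le\epsilon\ln\frac{E(\infty)}{E(t)} .$$

Since $\int_0^1\ln^2s\,ds=2$, inequality (18) gives $\|(\lambda_l-p_l)y_l\|\le\sqrt2\,c_0\epsilon\|d\|$. By (17) and (21),

$$\|v-Rd\|\le\|d\|_{\Xi_0}+(\epsilon+\sqrt2\,mc_0\epsilon)\|d\| .$$

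Equation (3) and the triangle inequality in $\mathbb R^2$ give $g_0\le\beta_0+\epsilon+\sqrt2\,mc_0\epsilon$. This is less than $\gamma_0$ by (16).

**Proof of statement 2.** Take $p$ to be the $i$th unit vector. If $\sigma(s)\ne i$, then (19) gives $E(s)\le4\xi_i(\infty)^2$. By (20),

$$|\lambda_l(t)-p_l|\le1-\lambda_i(t)\le\Big(\frac{4\xi_i(\infty)^2}{E(t)}\Big)^\epsilon .$$

Using (18) and $\epsilon\le\frac14$, we obtain

$$\|(\lambda_l-p_l)y_l\|\le\sqrt2\,c_0\Big(\frac{4\xi_i(\infty)^2}{\|d\|^2}\Big)^{\epsilon}\|d\| .$$

Insert this and (17) into (21), apply (3), and let $\alpha_i(d)\to1$. By (19),

$$g_i\le\beta_i+\epsilon+\sqrt2\,mc_0(4m\eta^2)^\epsilon .$$

This is less than $\gamma_i$ by (16). ∎

**Corollary 2.** Let $m\ge3$. A causal controller attaining $\gamma$ exists if and only if $\gamma_i>\underline\gamma_i$ for all $i$. It can be chosen with finite overall gain.

*Proof.* Necessity was noted after Lemma 1. For sufficiency, use (F2) to approximate $R$ on each $\Omega_i$ by an LTI law $\mathcal K_i$, and apply Theorem 2 with a large $\gamma_0$. ∎

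**Remark 2.** If the $\mathcal K_i$ are stabilizing gKYP designs, as in [1], then (20) consists of rational filters, integrators and static nonlinearities. Starting from LTI designs loses little. Indeed, let $\gamma_i\le\gamma_0$, and apply Corollary 1 to $\Omega_i$ and the union of the other bands. Any controller with $g_i<\gamma_i$ and $g_0<\gamma_0$ can then be replaced by an LTI controller with $g_i<\sqrt2\gamma_i$ and $g_0<\sqrt2\gamma_0$. For the plants considered here, this is a quantitative counterpart of the limitation in [7].

**Remark 3.** The in-band gains are limits as the dominance degree tends to one. The proofs give no explicit bounds on $M$, $M'$ or the filter orders. They therefore do not say how strong the dominance must be in a given application.

## IV. Example

Consider the unstable plant

$$\dot x=ax+d+u,\qquad z=u,\qquad a>0. \tag{22}$$

Under LTI feedback, the map $d\mapsto z$ is the complementary sensitivity up to sign. Define the Poisson weights of the bands and the binary entropy by

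$$\theta_i=\frac1\pi\int_{\Omega_i}\frac{a\,d\omega}{a^2+\omega^2},\qquad H(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta).$$

**Proposition 2.** For the plant (22) and positive $\gamma_i$, the following hold.

1. An LTI controller attaining $\gamma$ exists if and only if $\sum_i\theta_i\ln\gamma_i>0$.
2. For $m=2$, a causal controller attaining $\gamma$ exists if and only if
$$\theta_1\ln\gamma_1+\theta_2\ln\gamma_2>-\tfrac12H(\theta_1).$$
3. For $m\ge3$, every $\gamma$ is attainable. Let $\gamma_0^*(\varepsilon)$ be the infimum of $g_0$ over controllers with all in-band gains below $\varepsilon$, and let $\theta=\max_i\theta_i$. Then
$$\lim_{\varepsilon\to0}\ \varepsilon^{\theta}\,\gamma_0^*(\varepsilon)^{1-\theta}=e^{-H(\theta)/2}.$$

Statement 1 is the classical Poisson constraint [5], included for comparison.

*Proof.* Here $X=2a$, $N=0$ and $R=2a/(s-a)$. Hence

$$\|\Gamma f\|=\sqrt{2a}\,\Big|\int_0^\infty e^{-at}f(t)\,dt\Big|,\qquad\|\Gamma\|=1 .$$

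**Proof of statements 1 and 2.** Let $w$ be the outer function with $|w|=\gamma_i$ on $\Omega_i$ and $w(a)=\prod_i\gamma_i^{\theta_i}$. The map $f\mapsto wf$ is a bijection of $L_2^+$, and

$$\|wf\|^2=\sum_i\rho_i(f)^2,\qquad\|\Gamma wf\|=w(a)\|\Gamma f\| .$$

Thus $h(\gamma)=\prod_i\gamma_i^{-\theta_i}$, and Proposition 1 gives statement 1. For $m=2$, the maximum in (14) occurs at $p=\theta_1$. So $\kappa(\gamma)=e^{-H(\theta_1)/2}h(\gamma)$, and Theorem 1 gives statement 2.

**Proof of statement 3.** Attainability follows from Corollary 2. For the limit, first impose $g_1<\varepsilon$ on a single band $\Omega_1$ of weight $\vartheta$, and let $\Omega_2$ be the union of the others. Since $g_2\le g_0$, statement 2 gives

$$\varepsilon^\vartheta g_0^{1-\vartheta}\ge e^{-H(\vartheta)/2}.$$

Conversely, fix $\gamma_1,\gamma_2$ with $\gamma_1^\vartheta\gamma_2^{1-\vartheta}>e^{-H(\vartheta)/2}$, and let $\mathcal K$ satisfy (13). Let $w$ be the outer function with $w(a)=1$ whose moduli on the two bands are

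$$\mu_1=\varepsilon/\gamma_1,\qquad\mu_2=\mu_1^{-\vartheta/(1-\vartheta)} .$$

The function $R(w-1)$ is bounded and analytic in the right half-plane. Therefore $v=\mathcal K(wd)-R(w-1)d$ is a causal controller, and

$$v-Rd=\mathcal K(wd)-R(wd).$$

Apply (13) to $wd$. The case $i=1$ gives $g_1\le\beta_1\mu_1<\varepsilon$. The case $i=2$ gives $g_0\le\max(\gamma_2\mu_2,M\mu_1)$, which equals $\gamma_2\mu_2$ for small $\varepsilon$. Hence $\varepsilon^\vartheta g_0^{1-\vartheta}\le\gamma_1^\vartheta\gamma_2^{1-\vartheta}$. This proves the limit for a single band, with $\vartheta$ in place of $\theta$.

By Theorem 2, $\gamma_0^*(\varepsilon)$ is the largest of the $m$ single-band infima. Each grows like $\varepsilon^{-\theta_i/(1-\theta_i)}$, so the largest $\theta_i$ dominates as $\varepsilon\to0$. ∎

For a low band and a high band with crossover $a$, we have $\theta_1=\theta_2=\frac12$. For low, middle and high bands with crossovers $a/\sqrt3$ and $a\sqrt3$, all weights equal $\frac13$. The attainable positive gains are as follows.

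| Bands | LTI controllers | All causal controllers |
|---|---|---|
| low, high | $\gamma_1\gamma_2>1$ | $\gamma_1\gamma_2>\frac12$ |
| low, middle, high | $\gamma_1\gamma_2\gamma_3>1$ | no restriction |

The first row shows that the factor $\sqrt2$ in Corollary 1 is sharp. It also shows that Theorem 2 is false for two bands: either gain alone can be made arbitrarily small with finite overall gain, but the two cannot be small together.

In the second row, each band has an LTI design with in-band gain below $0.1$ and overall gain below $3.17$, because $0.1\cdot3.17^2>1$. By Theorem 2, one controller has gain below $0.1$ in all three bands and overall gain below $3.17$. Every LTI controller has gain at least $1$ in one of these bands.

## V. Conclusion

For full-information control of regular linear plants, we have characterized the in-band gains attainable on any partition of the frequency axis into finitely many bands. With two bands, the waterbed constraint survives switching and is relaxed by at most $\sqrt2$. With three or more bands, separate designs can be merged with arbitrarily small loss. The exact trade-off between one or two in-band gains and a prescribed finite overall gain remains open, as does the case of output feedback.
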